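# Competitive Tests for Log-Concave Distributions and the Records of the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a test loses by not knowing the alternative, for every log-concave null distribution on $\mathbb R^d$, up to factors that depend only on $d$. Suppose that a genie who knows the alternative needs $n$ samples. If the likelihood ratio is only known to be log-concave, the optimal number of samples $m$ satisfies $m\asymp n\sqrt{R(m)}$. Here $R(m)$ is the expected number of null samples, among $m$, that fall outside the convex hull of their predecessors. For convex truncations, $R(m)$ is replaced by the expected number of hull vertices. For unimodal likelihood ratios, $\log m$ is added to the square root. In particular, competitive uniformity testing of log-concave distributions takes $\Theta(n\log^{d/2}n)$ samples on a polytope and $\Theta(n^{2(d+1)/(d+3)})$ samples on a ball of dimension $d\ge2$.

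## 1 INTRODUCTION

Data seldom arrive unfiltered: telescopes miss faint stars; armies turn down short recruits; trials exclude the very young and the very sick; inspectors scrap parts that are out of tolerance; and random walks are slow to find the corners of the body they are meant to sample. We may know what unfiltered data look like, and even the general shape of the filter, but rarely the filter itself.

How many samples does this ignorance cost? For monotone distributions on an interval, (Acharya et al., 2013) showed that it costs a factor of $\sqrt{\log n}$ over a genie who knows the alternative and needs $n$ samples. We answer the question for every log-concave null, in every dimension, and for three nested classes of filters. In each case the cost can be read off the convex hull of samples from the null.

Let $u$ be a known log-concave density on $\mathbb R^d$, such as a Gaussian or the uniform density on a convex body. Let $\Omega$ be the interior of its support. Write an alternative as $f=gu$, where $g:\Omega\to[0,\infty)$ is the *likelihood ratio*. We consider the classes $\mathcal T\subset\mathcal L\subset\mathcal U$, where

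- $f\in\mathcal T$ if $f$ is a *truncation*, namely $u$ conditioned on a convex set;
- $f\in\mathcal L$ if $g$ is log-concave;
- $f\in\mathcal U$ if $g$ is *unimodal*, namely every set $\{g\ge t\}$ is convex.

When $u$ is uniform on a body, $\mathcal L$ and $\mathcal U$ consist of all log-concave and all unimodal distributions on it.

A *test* is a possibly randomized map from samples to $\{\texttt{null},\texttt{non}\}$. It *distinguishes* $f$ from $u$ if it errs with probability $<1/3$ under both. Let $N^*(f)$ be the fewest samples with which some test distinguishes $f$ from $u$. This is what the genie needs. The *competitive sample complexity* $N_{\mathcal F}(n)$ of a class $\mathcal F$ is the fewest samples with which a single test distinguishes from $u$ every $f\in\mathcal F$ that has $N^*(f)\le n$.

Unless stated otherwise, constants depend only on $d$, including those implied by $\mathcal O$, $\lesssim$ and $\asymp$.

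**Example 1.** *Let $u$ be uniform on the unit disc. Removing a cap of mass $\delta$, and tilting by $e^{\delta x_1}$, both move $u$ by $\Theta(\delta)$ in $\ell_1$ distance. The genie needs $\Theta(1/\delta)$ samples for the first change and $\Theta(1/\delta^2)$ for the second. Hence even an optimal $\ell_1$ guarantee yields only $N_{\mathcal L}(n)=\mathcal O(n^2)$.*

**Example 2.** *The disc has $k\asymp m^{1/3}$ disjoint caps of mass $1/m$. Remove $\sqrt k$ of them at random. The genie knows where to look, and needs $n\asymp m/\sqrt k$ samples. With $m$ samples from $u$, the number of empty caps already fluctuates by about $\sqrt k$, so an uninformed test should notice nothing. This suggests that $m\asymp n^{6/5}$ samples are needed, as Section 5 confirms.*

Let $X_1,X_2,\ldots$ be independent samples from $u$. Call $X_j$ a *record* if it lies outside the convex hull of $X_1,\ldots,X_{j-1}$. Let $R(m)$ be the expected number of records among the first $m$ samples, and $F(m)$ the expected number of vertices of their hull. By symmetry, $R(m)=\sum_{j\le m}F(j)/j$. Define

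$$\rho_{\mathcal T}(m)\stackrel{\text{def}}=\sqrt{F(m)},\qquad \rho_{\mathcal L}(m)\stackrel{\text{def}}=\sqrt{R(m)},\qquad \rho_{\mathcal U}(m)\stackrel{\text{def}}=\sqrt{R(m)}+\ln m .$$

For each of the three classes $\mathcal F$ we construct a test that distinguishes every $f\in\mathcal F$ from $u$ once the number of samples satisfies

$$m\ge C\,N^*(f)\,\rho_{\mathcal F}(m).$$

Conversely, every test that uses $m$ samples fails on some $f\in\mathcal F$ with $N^*(f)\lesssim m/\rho_{\mathcal F}(m)$. These are Theorems 17 and 19. Together they show that **for every log-concave $u$ and every $n$,**

$$m=N_{\mathcal F}(n)\quad\text{satisfies}\quad m\asymp n\,\rho_{\mathcal F}(m).\tag{1}$$

Since $F(m)/m$ and $R(m)/m$ are non-increasing, this determines $N_{\mathcal F}(n)$ up to a constant factor. Equivalently, the smallest squared Hellinger distance from $u$ that $m$ samples can detect throughout $\mathcal F$ is of order $\rho_{\mathcal F}(m)/m$.

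The growth of $F$ is classical. For uniform distributions, $F(m)$ has order $\log^{d-1}m$ on a polytope, and order $m^{(d-1)/(d+1)}$ on a smooth body of positive curvature. All convex bodies lie between these extremes (Bárány and Larman, 1988). For Gaussians the order is $\log^{(d-1)/2}m$ (Raynaud, 1970). Equation (1) therefore gives the following orders, where the constants may depend on the body.

| Null | $N_{\mathcal T}(n)$ | $N_{\mathcal L}(n)$ | $N_{\mathcal U}(n)$ |
|---|---|---|---|
| any, $d=1$ | $n$ | $n\sqrt{\log n}$ | $n\log n$ |
| Gaussian | $n\log^{(d-1)/4}n$ | $n\log^{(d+1)/4}n$ | $n\log^{\max(1,(d+1)/4)}n$ |
| polytope, $d\ge2$ | $n\log^{(d-1)/2}n$ | $n\log^{d/2}n$ | $n\log^{d/2}n$ |
| smooth body, $d\ge2$ | $n^{2(d+1)/(d+3)}$ | $n^{2(d+1)/(d+3)}$ | $n^{2(d+1)/(d+3)}$ |

On the line there are about $2\ln m$ records, and $\mathcal L$ costs the same $\sqrt{\log n}$ as the monotone class. For uniform nulls with $d\ge2$, the far larger class $\mathcal U$ costs no more than $\mathcal L$. By Lemma 11, no log-concave null is harder than the last row.

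We add two remarks. First, the tests depend on $u$ and $m$, but not on $f$ or $n$. Second, our concern is sample complexity in fixed dimension. We do not optimize the dependence on $d$ or the running time.

## 2 RELATED WORKS

(Acharya et al., 2012) studied competitive closeness testing and classification against a genie restricted to symmetric tests. (Blanc et al., 2025) took a similar approach to uniformity. The closest work to ours is (Acharya et al., 2013), whose genie is unrestricted. We borrow three of its ideas: bins that shrink toward the boundary, the comparison of a density value with the average over a nearby bin, and a hard family that perturbs about $\sqrt k$ of $k$ bins. Similar sparse priors appear in (Baraud, 2002), and in (Wei et al., 2019), who tested against cones in Gaussian noise.

(Valiant and Valiant, 2017) found testing rates that adapt to a discrete null. (Balakrishnan and Wasserman, 2019) and (Chhor and Carpentier, 2021) did so for Lipschitz and Hölder densities. (Diakonikolas et al., 2015) gave worst-case rates for univariate shape constraints. These works use $\ell_1$ or other $\ell_p$ distances, which do not determine $N^*(f)$.

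(De et al., 2023) showed that a convex truncation removing mass $\varepsilon$ from a Gaussian can be detected with $\mathcal O(d/\varepsilon^2)$ samples, and that $\Omega(d/\varepsilon)$ are needed. Such a truncation has $N^*(f)\asymp1/\varepsilon$. Hence (1) settles the dependence on $\varepsilon$ in every fixed dimension: it is $\varepsilon^{-1}\log^{(d-1)/4}(1/\varepsilon)$.

(Gayraud, 1997) and (Baldin and Reiß, 2016) estimated the volume of a convex support at the minimax rate $m^{-(d+3)/(2d+2)}$, which corresponds to the exponent in our last row. Our test for $\mathcal T$ uses the estimator and the variance identity of the latter paper.

Learning is much harder than testing. For $d\ge2$, learning a log-concave density to squared Hellinger error $1/n$ needs $\Omega(n^{(d+1)/2})$ samples (Kim and Samworth, 2016). (Feng et al., 2021) obtained nearly parametric rates at uniform densities on polytopes for $d\le3$.

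Our bins extend the regions of (Macbeath, 1952) from bodies to densities, and are selected as in the covering lemma for slowly varying norms (Hörmander, 1983). Lemmas 9 and 10 adapt the cap covering theorem of (Bárány and Larman, 1988) and its application to random polytopes. The main new tool is the near-orthogonality inequality of Lemma 8. It replaces the disjoint caps of Example 2, which a general null does not have.

## 3 PRELIMINARIES

We write $|E|$ for volume, $u(E)$ for mass, and $u|_E$ for $u$ conditioned on $E$. We use three classical facts.

- Every density has a *centerpoint*: every closed halfspace containing it has mass at least $1/(d+1)$ (Rado, 1946).
- A convex body $P$ with centroid $0$ satisfies $-P\subset dP$ (Schneider, 2014).
- By John's theorem, a symmetric convex body and its polar satisfy $|M||M^\circ|\asymp1$ (Schneider, 2014).

### 3.1 Poisson sampling and error bounds

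Let $H^2(f)=\int(\sqrt g-1)^2du\le 2$. With $n$ samples, the total variation distance between $f$ and $u$ is at most $\sqrt{nH^2}$, and the two errors of the likelihood-ratio test sum to at most $(1-H^2/2)^n$. Hence

$$\frac1{9H^2(f)}\le N^*(f)\le\frac5{H^2(f)}.\tag{2}$$

Taking $\mathrm{poi}(m)$ samples from $f$ produces a Poisson process of intensity $mf$. For $0\le\psi\le1$, let

$$Z(\psi)=\sum_j\psi(X_j)-m\!\int\!\psi\,du,\qquad \sigma^2(\psi)=m\!\int\!\psi^2du,\qquad \mu(\psi)=m\!\int\!\psi\,(g-1)\,du .$$

Under $u$, Bernstein's inequality gives

$$P\big(Z>2\sigma\sqrt\ell+\ell\big)\le e^{-\ell}.\tag{3}$$

Under $f$, the mean of $Z$ is $\mu$ and its variance is $m\int\psi^2g\,du$. The variance is at most $\sigma^2+\mu$ if $\psi$ is an indicator, or if $g\ge1$ wherever $\psi>0$. In these two cases Chebyshev's inequality gives, for $\ell\ge1$,

$$\mu\ge100(\sigma\sqrt\ell+\ell)\ \Longrightarrow\ P\big(Z>2\sigma\sqrt\ell+\ell\big)\ge0.9.\tag{4}$$

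For lower bounds we use the second-moment method (Ingster and Suslina, 2003).

**Lemma 3.** *Let $m=80m_0$. Let $g,g'$ be independent and identically distributed over a finite set of bounded non-negative functions, each with $\int g\,du\ge1/2$. If*

$$E\exp\Big(m\int(g-1)(g'-1)\,du\Big)\le1.04,$$

*then no test with $m_0$ samples distinguishes from $u$ all the densities $gu/\int g\,du$.*

*Proof.* The expectation equals $1+\chi^2$, where $\chi^2$ compares the mixture of Poisson processes of intensities $mgu$ with the process of intensity $mu$. Their total variation distance is thus at most $\frac12\sqrt{0.04}=0.1$. Each process has at least $m_0$ points with probability at least $0.9$. Given their number, the points are independent samples from the normalized density. Applying the supposed test to $m_0$ of them gives two errors whose sum is less than $2/3+0.2<0.9$, a contradiction. □

### 3.2 Bins

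Write $u=e^{-V}$, with $V$ convex and lower semicontinuous. For $x\in\Omega$ define the convex bodies

$$K_x=\{z:V(x+z)\le V(x)+1\},\qquad M_x=K_x\cap(-K_x).$$

Let $\|\cdot\|_x$ be the norm with unit ball $M_x$. Let $B(x,t)=x+tM_x$ and $w(x)=u(x)|M_x|$. By convexity,

$$V(x+z)\ge V(x)-\|z\|_x\ \text{ for all }z,\qquad V(x+z)\le V(x)+\|z\|_x\ \text{ if }\|z\|_x\le1.\tag{5}$$

If $\|y-x\|_x\le\frac14$ and $\|z\|_x\le\frac12$, then $V(y\pm z)\le V(x)+\frac34\le V(y)+1$. Hence $\|\cdot\|_y\le2\|\cdot\|_x$. Applying this in both directions,

$$y\in B(x,\tfrac18)\ \Longrightarrow\ \tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x\ \text{ and }\ w(y)\asymp w(x).\tag{6}$$

Let $\delta=1/300$. Fix a maximal family of pairwise disjoint sets $B_i=B(x_i,\delta)$, called *bins*. Their masses are $p_i=u(B_i)\asymp w(x_i)$. A bin is a *neighbor* of $x$ if it lies in $B(x,\frac18)$.

**Lemma 4.** *Let $x\in\Omega$.*

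1. *$B(x,\frac1{32})$ contains a bin.*
2. *Every closed halfspace containing $x$ contains a neighbor of $x$.*
3. *The point $x$ has $\mathcal O(1)$ neighbors. If $B_i$ is one of them, then $p_i\asymp w(x)$ and $x\in B(x_i,\frac14)$, a set of mass $\mathcal O(p_i)$.*

*Proof.* By maximality, $B(x,\delta)$ meets a bin $B_i$. Applying (6) at a common point shows that $\|\cdot\|_x\le4\|\cdot\|_{x_i}$. Hence $B_i\subset B(x,9\delta)$, which proves Part 1.

For Part 2, let $a$ be the inner normal of the halfspace, and let $z$ maximize $a\cdot z$ over $M_x/16$. The set $x+z+M_x/16$ lies in the halfspace and in $B(x,\frac18)$. By (6) it contains $B(x+z,\frac1{32})$, and hence a bin.

Part 3 follows from (5), (6), and the disjointness of the bins. □

Let $r=1/(d+1)$. The next lemma finds at every point a halfspace on which $u$ decays exponentially in the local norm.

**Lemma 5.** *For every $x\in\Omega$ there is a vector $\theta_x$ such that for all $z$, with $s=V(x+z)-V(x)$,*

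$$|\theta_x\cdot z|\le\|z\|_x,\qquad \theta_x\cdot z+r\|z\|_x\le1+s_+ .$$

*Proof.* Let $\gamma$ be the gauge of $K_x$, which is the support function of its polar $P$. Let $\theta_x$ be the centroid of $P$. Then $\theta_x\cdot z\le\gamma(z)\le\|z\|_x$ for all $z$, which gives the first claim. The support function $h(z)=\gamma(z)-\theta_x\cdot z$ of $P-\theta_x$ satisfies $h(-z)\le d\,h(z)$. Hence

$$\|z\|_x\le\gamma(z)+\gamma(-z)=h(z)+h(-z)\le(d+1)h(z).$$

Finally, $\gamma(z)\le\max(1,s)$ by convexity. □

Combining the lemma with the first part of (5),

$$\theta_x\cdot z\ge-1\ \Longrightarrow\ r\|z\|_x\le2+s_+\ \text{ and }\ s\ge-2/r.\tag{7}$$

For these $z$ we have $u(x+z)\lesssim u(x)e^{-r\|z\|_x}$, so the points $x+z$ have total mass $\mathcal O(w(x))$. They form a halfspace containing $x$, or all of $\mathbb R^d$. Define the *depth* $v(x)\le\frac12$ as the infimum of the masses of closed halfspaces containing $x$. Together with Lemma 4, we have shown that

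$$v(x)\asymp w(x)\quad\text{on }\Omega .$$

We also need a standard tail bound. For a convex body $S$, let $\|\cdot\|_S$ be the norm with unit ball $S-S$.

**Lemma 6.** *Let $q$ be log-concave, with $q\ge1$ on $S$ and $\int q\le\alpha|S|$. Let $y_0\in S$. Then $q(y)\le Ce^{-c\|y-y_0\|_S}$ for all $y$, where $C,c>0$ depend only on $\alpha$ and $d$.*

*Proof.* Since $q\ge\sqrt{q(y)}$ on $(y+S)/2$, we have $q(y)\le4^d\alpha^2$. If $q(y)\ge1/e$, then $q\ge1/e$ on the sets $(S+y_0+t(y-y_0))/2$ for $0\le t\le1$. More than $\|y-y_0\|_S$ of these have disjoint interiors, so $\|y-y_0\|_S<b\stackrel{\text{def}}=e2^d\alpha$. Thus $q<1/e$ at distance $b$ from $y_0$. Beyond that distance, concavity gives $\ln q(y)\le-\|y-y_0\|_S/b$. □

### 3.3 Hinges

To each bin attach the convex *hinge*

$$h_i(y)=\frac2{\sqrt{p_i}}\big(1+\theta_{x_i}\cdot(y-x_i)\big)_+ .$$

On $B_i$ we have $h_i\ge1/\sqrt{p_i}$. The supports of the hinges can overlap heavily. We show that the hinges nevertheless obey Bessel's inequality up to a constant. The first step is a relative of the classical $L^2$ bound for the Laplace transform.

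**Lemma 7.** *Let $U$ and $U'$ be real measurable functions on $Y\subset\mathbb R^d$ and $\Theta\subset\mathbb R^d$, such that $D(y,\theta)=U(y)+U'(\theta)-\theta\cdot y\ge0$ on $Y\times\Theta$. For $a>0$ and $\phi\ge0$,*

$$\int_\Theta\Big(\int_Y\phi(y)e^{-aD(y,\theta)}dy\Big)^2d\theta\lesssim a^{-d}\int_Y\phi^2dy .$$

*Proof.* By monotone convergence, assume $\phi\in L^1\cap L^2$. Extend $e^{-s}$ from $[0,\infty)$ to a Schwartz function $\kappa$ on $\mathbb R$. By adding a smooth function supported in $(-2,-1)$, make its moments of orders $0,\ldots,d$ vanish. Then $\kappa(s)=\int\hat\kappa(\tau)e^{i\tau s}d\tau$ with $\int|\hat\kappa(\tau)||\tau|^{-d/2}d\tau<\infty$.

Since $D\ge0$, we have $e^{-aD}=\kappa(aD)$. The inner integral is therefore

$$\int\hat\kappa(\tau)\,e^{ia\tau U'(\theta)}\,\Phi_\tau(a\tau\theta)\,d\tau,$$

where $\Phi_\tau$ is the Fourier transform of $\phi e^{ia\tau U}1_Y$. By Plancherel's theorem, $\theta\mapsto\Phi_\tau(a\tau\theta)$ has $L^2$ norm $(2\pi/(a|\tau|))^{d/2}\|\phi\|_2$. Minkowski's integral inequality completes the proof. □

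**Lemma 8.** *For every $\phi\ge0$,*

$$\sum_i\Big(\int\phi h_i\,du\Big)^2\lesssim\int\phi^2du .$$

*Proof.* Fix an integer $k$, and consider the bins with $k\le V(x_i)<k+1$. Let $U=(V-k)_+$ on $\Omega$, and let $U'(\theta)=\sup_y(\theta\cdot y-U(y))$. Then $D\ge0$ wherever $U'$ is finite. Let

$$\Theta_i=\theta_{x_i}+\tfrac r2M_{x_i}^\circ,\qquad\text{so that}\qquad|\Theta_i|\asymp1/|B_i|\asymp u(x_i)/p_i .$$

Take $\theta\in\Theta_i$ and $y=x_i+z\in\Omega$. Write $\|z\|=\|z\|_{x_i}$ and $s=V(y)-V(x_i)$, and note that $s_+\le U(y)\le s_++1$. Lemma 5 gives $\theta\cdot z-U(y)\le1-\frac r2\|z\|$. At $z=0$ the left side is at least $-1$. Hence $|U'(\theta)-\theta\cdot x_i|\le1$, and

$$\tfrac r2\|z\|-2\le D(y,\theta)\le U(y)+2\|z\|+1.\tag{8}$$

We first show that each $\theta$ lies in $\mathcal O(1)$ of the sets $\Theta_i$. Suppose $\theta\in\Theta_i\cap\Theta_j$. The upper bound in (8) gives $D(\cdot,\theta)\le3$ on $B_j$. The lower bound then gives $B_j\subset B(x_i,10/r)$. The same holds with $i$ and $j$ exchanged, so $|B_j|\asymp|B_i|$. As the bins are disjoint, there are $\mathcal O(1)$ such $j$.

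Where $h_i(y)>0$, Equations (7) and (8) give

$$D\le C(1+U),\qquad\sqrt{p_i}\,h_i\lesssim1+U,\qquad u\lesssim u(x_i)e^{-U},\qquad V\ge k-2/r .$$

Let $a=1/(4C)$ and $\phi_k=\phi\sqrt u\,e^{-U/8}1_{\{V\ge k-2/r\}}$. Since $(1+U)e^{-U/2}\lesssim e^{-U/8}e^{-U/4}$, we get

$$\phi h_iu\lesssim\sqrt{u(x_i)/p_i}\;\phi_k\,e^{-aD(\cdot,\theta)}\quad\text{for every }\theta\in\Theta_i.$$

Integrating over $y$, squaring, and averaging over $\Theta_i$,

$$\Big(\int\phi h_i\,du\Big)^2\lesssim\int_{\Theta_i}\Big(\int\phi_ke^{-aD}dy\Big)^2d\theta .$$

By the bounded overlap and Lemma 7, the sum over the bins under consideration is $\mathcal O(\int\phi_k^2\,dy)$. It remains to sum over $k$, using

$$\sum_k\phi_k^2=\phi^2u\sum_{k\le V+2/r}e^{-(V-k)_+/4}\lesssim\phi^2u.\qquad\square$$

### 3.4 Records and vertices

For a sufficiently small constant $c_0$, let

$$I(\eta)=\{i:c_0\eta\le p_i\le\eta\},\qquad I=\{i:p_i\ge c_0/m\},\qquad W=\{x\in\Omega:v(x)<1/m\}.$$

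By Lemma 4, every neighbor of a point of $\Omega\setminus W$ has its index in $I$.

**Lemma 9.** *For all $\eta,t\in(0,1]$,*

$$u(v<\eta)\lesssim\eta\,|I(\eta)|\lesssim t^{-2}\,u(v<t\eta).$$

*Proof.* Let $v(x)<\eta$. Then $x$ lies in a closed halfspace $\mathcal H$ of mass exactly $\eta$, where for $\eta=1$ we take $\mathcal H=\mathbb R^d$. A centerpoint $y$ of $u|_{\mathcal H}$ lies in $\mathcal H$ and has $v(y)\ge\eta/(d+1)$, so $y\in\Omega$. By Lemma 4, $\mathcal H$ contains a bin $B_i$ with $\eta\lesssim p_i\le\eta$. Thus $i\in I(\eta)$. Lemma 6, with $q=e\,u1_{\mathcal H}/u(x_i)$ and $S=B_i$, gives

$$u(x)\lesssim u(x_i)\exp(-c\|x-x_i\|_{x_i}).$$

The right side has integral $\mathcal O(\eta)$. Summing over $I(\eta)$ proves the first inequality.

For the second, let $i\in I(\eta)$. We have $h_i\ge2/\sqrt\eta$ on a halfspace through $x_i$, whose mass is at least $v(x_i)\gtrsim\eta$. Inside it choose a halfspace with mass between $ct\eta$ and $t\eta/2$. There $v<t\eta$. So $\phi=1_{\{v<t\eta\}}$ satisfies $(\int\phi h_i\,du)^2\gtrsim t^2\eta$, and Lemma 8 applies. □

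**Lemma 10.** *For every constant $a>0$,*

$$R(m)\asymp\int\min(m,1/w)\,du\asymp|I|,\qquad F(m)\asymp m\int e^{-amv}du\asymp m\,u(W)\asymp|I(1/m)| .$$

*In particular, $m\,u(W)\lesssim R(m)$, and each $\rho_{\mathcal F}$ changes by at most a constant factor when $m$ does.*

*Proof.* Let $\pi_j(x)$ be the probability that $x$ is outside the hull of $j$ samples. This happens exactly when some closed halfspace containing $x$ has no sample, and then some neighbor of $x$ is empty. Hence

$$e^{-2jv(x)}\le(1-v(x))^j\le\pi_j(x)\lesssim e^{-cjv(x)}.$$

Moreover, $F(m)=m\int\pi_{m-1}\,du$ and $R(m)=\sum_{j=0}^{m-1}\int\pi_j\,du$.

Lemma 9 gives $m\,u(W)\asymp|I(1/m)|$, and $u(v<\lambda/m)\lesssim\lambda^2u(W)$ for all $\lambda\ge1$. Thus $\int e^{-amv}du\asymp u(W)$, and the claims about $F$ follow.

Summing the bounds on $\pi_j$ gives the integral formula for $R$. Each bin in $I$ contributes at least a positive constant to this integral. Conversely, $W$ contributes $\mathcal O(|I(1/m)|)=\mathcal O(|I|)$. Every other point has a neighbor in $I$, and by Lemma 4 the points with a given neighbor contribute $\mathcal O(1)$. □

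**Lemma 11.** *For $d\ge2$ and every log-concave $u$, $R(m)\lesssim m^{(d-1)/(d+1)}$.*

*Proof.* Let $\gamma=(d-1)/(d+1)$. Uniform distributions on convex bodies have $F(m)\lesssim m^\gamma$ (Bárány and Larman, 1988). By Lemma 10 they satisfy $\int\min(t,1/w)\,du\lesssim t^\gamma$ for all $t>0$.

For general $u$, let $V_0=\min V$ and $\Omega_k=\{V\le V_0+k\}$. Let $u_k$ be uniform on $\Omega_k$, with corresponding function $w_k$. By convexity, $a_k\stackrel{\text{def}}=e^{-V_0-k}|\Omega_k|\le k^de^{1-k}$. On the shell $k-1\le V-V_0<k$ we have $u\le ea_ku_k$. There also $\Omega_k-x\subset K_x$, so $w\ge a_kw_k$. The shell thus contributes at most $e\int\min(a_km,1/w_k)\,du_k\lesssim(a_km)^\gamma$ to the integral formula for $R$. Now sum over $k\ge1$. □

### 3.5 Random simplices

A unimodal ratio can have a narrow peak anywhere. We will search for it with random simplices.

Given $y_0,\ldots,y_d\in\Omega$, let

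$$y_i'=y_0+\frac{y_i-y_0}{\max(1,V(y_i)-V(y_0))},\qquad S=\operatorname{conv}(y_0,y_1',\ldots,y_d').$$

Call $y_0$ the *apex* of $S$, and $\mathrm{wt}(S)=u(y_0)|S|$ its *weight*. By convexity $u\ge u(y_0)/e$ on $S$, so $u(S)\ge\mathrm{wt}(S)/e$. A simplex is *drawn from* a density if the $y_i$ are independent samples from that density.

**Lemma 12.** *There is a constant $\varepsilon_0>0$ such that for every $E\subset\Omega$ of positive mass, a simplex drawn from $u|_E$ has weight at least $\varepsilon_0u(E)$ with probability at least $\varepsilon_0$.*

*Proof.* Draw $d+2$ points from $u|_E$. For $a\ne b$, let $S_{ab}$ be the simplex with apex $y_a$ built from all points except $y_b$. Let $\|\cdot\|_{ab}$ be the norm whose unit ball is the parallelepiped $\sum_{i\ne a,b}[-1,1](y_i'-y_a)$, of volume $2^dd!\,|S_{ab}|$. The set

$$Q_{ab}=\{y:u(y)\le u(y_a)e^{1-\|y-y_a\|_{ab}}\}$$

has mass $\mathcal O(\mathrm{wt}(S_{ab}))$ and is independent of $y_b$. Hence the probability that some pair has both $y_b\in Q_{ab}$ and $\mathrm{wt}(S_{ab})<\varepsilon_0u(E)$ is $\mathcal O(\varepsilon_0)$.

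Almost surely, some pair has $y_b\in Q_{ab}$. To see this, let $a$ minimize $V(y_a)$, and then let $b$ maximize $|S_{ab}|$. Cramer's rule gives $\|y_b'-y_a\|_{ab}\le1$, so $\|y_b-y_a\|_{ab}\le1+V(y_b)-V(y_a)$.

For small $\varepsilon_0$, it follows that with probability at least $1/2$ some $S_{ab}$ has weight at least $\varepsilon_0u(E)$. There are fewer than $(d+2)^2$ pairs, and each $S_{ab}$ is a simplex drawn from $u|_E$. □

Call $S$ a *core* of a convex set $L\subset\Omega$ if $S\subset L$ and $\mathrm{wt}(S)\ge\varepsilon_0u(L)$. Apply Lemma 6 to $q=e\,u1_L/u(y_0)$. It shows that, for suitable constants, the function $e_S(y)=C_1u(y_0)e^{-c_1\|y-y_0\|_S}$ and the set $Q_S=\{u\le e_S\}$ satisfy

$$L\subset Q_S\quad\text{and}\quad u(Q_S)\le\int e_S\,dy\le C_2\,u(L)\qquad\text{whenever $S$ is a core of $L$}.\tag{9}$$

Let $m\ge2$ and $J=\lceil\log_2m\rceil$. A random *chain* $S_1,\ldots,S_J$ is obtained by drawing $S_1$ from $u$, and each $S_{j+1}$ from the density on $\Omega$ proportional to $e_{S_j}$.

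**Lemma 13.** *Let $\Omega\supset L_1\supset\cdots\supset L_J$ be convex, with $u(L_J)\ge2^{-J}$. With probability at least $m^{-\mathcal O(1)}$, every $S_j$ is a core of $L_j$.*

*Proof.* If $S_{j-1}$ is a core of $L_{j-1}$, then by (9) the density from which $S_j$ is drawn is at least $c\,\frac{u(L_j)}{u(L_{j-1})}\,u|_{L_j}$. The same holds for $j=1$ with $L_0=\Omega$. By Lemma 12, the probability is at least

$$\prod_{j=1}^J\varepsilon_0\Big(c\,\frac{u(L_j)}{u(L_{j-1})}\Big)^{d+1}=(\varepsilon_0c^{d+1})^J\,u(L_J)^{d+1}.\qquad\square$$

## 4 UPPER BOUND

### 4.1 Tests

All three tests take $\mathrm{poi}(m)$ samples. Let $\hat K$ be the convex hull of the samples and $\hat F$ its number of vertices. Let $\nu_i$ be the number of samples in $B_i$, and let $\lambda_i=mp_i$. Write $R=R(m)$.

Let $o$ be a centerpoint of $u$, so that $w(o)\asymp1$. A bin is *central* if it is a neighbor of some point of $B(o,\frac18)$. Central bins have $p_i\asymp1$, so there are $\mathcal O(1)$ of them.

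The test for $\mathcal U$ also uses a list $\Psi$ of pairs $(\psi,\ell)$, drawn independently of the samples as follows.

- Draw $m^{C_3}$ independent chains. For each, list the indicator of $Q_{S_1}$. Also list the $\mathcal O(m^2)$ functions $\max_j\beta_j1_{S_j}$ with $\beta_1\le\cdots\le\beta_J$ in the grid $\{0,2^{-J},\ldots,\frac14,\frac12,1\}$. All of these get $\ell=C_4\ln m$.
- If $u(W)>0$, then for each $j\le J$ draw a batch of $C_3^{\,j}$ simplices from $u|_W$. List their indicators with $\ell=C_4j$.

By Lemmas 12 and 13 we can choose $C_3$ so that each of the following holds with probability at least $0.9$.

**(A)** For any fixed $L_1,\ldots,L_J$ as in Lemma 13, some chain consists of cores of these sets.

**(B)** For any fixed $j\le J$ and $E\subset W$ with $u(E)\ge2^{-j}u(W)>0$, some simplex of batch $j$ lies in $\operatorname{conv}E$ and has weight at least $\varepsilon_0u(E)$.

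We then choose $C_4\ge2$ so that $\sum_\Psi e^{-\ell}\le0.1$.

> **Test $t_{\mathcal T}$**
>
> Return `non` if $m-\hat F-m\,u(\hat K)>A\sqrt{F(m)}$. Otherwise return `null`.

> **Tests $t_{\mathcal L}$ and $t_{\mathcal U}$**
>
> Return `non` if the condition of any applicable step holds. Otherwise return `null`.
>
> 1. $\sum_{i\in I}\big((\nu_i-\lambda_i)^2-\nu_i\big)/\lambda_i>A\sqrt R$.
> 2. $|Z(1_W)|>A\sqrt R$.
> 3. ($t_{\mathcal L}$ only) $|\nu_i-\lambda_i|>A\sqrt m$ for some central bin.
> 4. ($t_{\mathcal U}$ only) $Z(\psi)>2\sigma(\psi)\sqrt\ell+\ell$ for some $(\psi,\ell)\in\Psi$.

Under $u$, the statistics in Steps 1, 2 and 3 are centered. Their variances are $2|I|\lesssim R$, $m\,u(W)\lesssim R$, and at most $m$. By Chebyshev's inequality and (3), a large constant $A$ makes $t_{\mathcal L}$ and $t_{\mathcal U}$ err under $u$ with probability at most $1/5$.

### 4.2 Bounds on the Hellinger distance

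Say that a step *catches* $f$ if, under $f$, its condition holds with probability at least $4/5$. We show that an alternative which no step catches is close to $u$. In this subsection $m$ exceeds a sufficiently large constant.

Let $\bar g_i=f(B_i)/p_i$. If $g$ is unimodal, the convex set $\{g>g(x)\}$ misses $x$. Hence $g\le g(x)$ on one open side of some hyperplane through $x$. By Lemma 4,

$$\text{every $x\in\Omega$ has a neighbor $B_i$ with }\bar g_i\le g(x).\tag{10}$$

This controls the region where $g<1$.

**Lemma 14.** *If $f\in\mathcal U$ is caught by neither Step 1 nor Step 2, then*

$$m\int(1-g)_+^2\,du\lesssim\sqrt R+m\int_W(g-1)_+\,du .$$

*Proof.* Let $\Delta_i=\lambda_i(\bar g_i-1)^2$ and $\Delta=\sum_{i\in I}\Delta_i$. The statistic of Step 1 has mean $\Delta$ and variance $\sum_{i\in I}(2\bar g_i^2+4\bar g_i\Delta_i)$. Since $\bar g_i\le1+\sqrt{\Delta_i/c_0}$, the variance is $\mathcal O(R+\Delta^{3/2})$. As $f$ is not caught, Chebyshev's inequality gives $\Delta\lesssim\sqrt R$.

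By (10) and Lemma 4, every $x\in\Omega\setminus W$ satisfies

$$(1-g(x))_+^2\le\sum_{i\in I}(1-\bar g_i)^2\,1_{B(x_i,1/4)}(x).$$

Integrating, $m\int_{\Omega\setminus W}(1-g)_+^2du\lesssim\Delta\lesssim\sqrt R$.

The variable $Z(1_W)$ has mean $\mu=m\int_W(g-1)\,du$ and variance $m\,u(W)+\mu$. As $f$ is not caught, $|\mu|\lesssim\sqrt R$. Finally,

$$m\int_W(1-g)_+^2du\le m\int_W(1-g)_+du=m\int_W(g-1)_+du-\mu.\qquad\square$$

The next two lemmas control the region where $g>1$.

**Lemma 15.** *If $f\in\mathcal L$ is not caught by Step 3, then $m\int(g-1)_+^2\,du\lesssim1$.*

*Proof.* Each $\nu_i$ has variance at most $m$. Hence all central bins satisfy $|\bar g_i-1|\le\tau$, where $\tau=\mathcal O(1/\sqrt m)$. By (10), $g\ge1-\tau$ on $B(o,\frac18)$. By Lemma 4, $B(o,\frac1{32})$ contains a central bin, and hence a point $y$ with $g(y)\le1+\tau$.

For $z\ne0$ and $t=16\|z\|_o$, the point $y-z/t$ lies in $B(o,\frac18)$. By concavity,

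$$\ln g(y+z)\le(1+t)\ln g(y)-t\ln g(y-z/t)\le\tau(1+48\|z\|_o).$$

Lemma 6, with $q=e\,u/u(o)$ and $S=B(o,1)$, gives $u(y+z)\lesssim u(o)e^{-c\|z\|_o}$. Now use $e^a-1\le ae^a$ and integrate. Since $\tau$ is small, $\int(g-1)_+^2du\lesssim\tau^2w(o)\lesssim1/m$. □

**Lemma 16.** *Let $\zeta=\min(1,(g-1)_+)$. If $f\in\mathcal U$ is not caught by Step 4, then*

$$m\int\zeta^2du\lesssim\ln m,\qquad m\,f(g\ge2)\lesssim\ln m,\qquad m\int_W\zeta\,du\lesssim\sqrt R .$$

*Proof.* Step 4 catches $f$ if, with probability at least $0.9$, the list contains a pair to which (4) applies. We use this three times.

*First bound.* Let $b_j$ be the largest $b\in[0,1]$ with $u(\zeta\ge b)\ge2^{-j}$. Then $u(\zeta>b_j)\le2^{-j}$. Let $\beta_j$ be $b_j$ rounded down to the grid. We have

$$\int\zeta^2du\le\sum_{j\le J}2^{1-j}b_j^2+2^{-J}\lesssim\sum_{j\le J}2^{-j}\beta_j^2+\frac1m .$$

Apply (A) to the convex sets $L_j=\{\zeta\ge b_j\}$. For a chain of cores, $\psi=\max_j\beta_j1_{S_j}$ satisfies $\psi\le\zeta$, so $\mu\ge\sigma^2$. Also $u(\psi\ge\beta_j)\gtrsim2^{-j}$. With $\beta_0=0$, this gives

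$$\sigma^2\gtrsim m\sum_j(\beta_j^2-\beta_{j-1}^2)2^{-j}\ge\frac m2\sum_j2^{-j}\beta_j^2 .$$

As $f$ is not caught, (4) forces the last quantity to be $\mathcal O(\ln m)$.

*Second bound.* Let $T=\max(2,2C_2)$ and $L=\{g\ge T\}$. Since $f(2\le g<T)\le T\int\zeta^2du$, it suffices to bound $f(L)$, which we may assume positive. Take a convex $L'\supset L$ of mass $\max(u(L),1/m)$, for instance a Euclidean neighborhood of $L$ in $\Omega$. Apply (A) with every $L_j=L'$. By (9), the listed set $Q=Q_{S_1}$ contains $L$, and

$$u(Q)\le C_2\big(u(L)+1/m\big)\le f(L)/2+C_2/m .$$

Its indicator has $\mu\ge mf(L)/2-C_2$ and $\sigma^2\le mf(L)/2+C_2$. By (4), $mf(L)\lesssim\ln m$.

*Third bound.* Let $\omega=m\,u(W)\lesssim R$, and assume $\omega>0$. Define $b_j'$ like $b_j$, with $u|_W$ in place of $u$. If $b_j'>0$, apply (B) to $E=W\cap\{\zeta\ge b_j'\}$. The resulting simplex lies in the convex set $\{\zeta\ge b_j'\}$. Its indicator has $\sigma^2\gtrsim2^{-j}\omega$ and $\mu\ge b_j'\sigma^2$. Since $b_j'\le1$, Equation (4) forces $b_j'^2\,2^{-j}\omega\lesssim j$. Therefore

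$$m\int_W\zeta\,du\le\omega\sum_{j\le J}2^{1-j}b_j'+\omega2^{-J}\lesssim\sum_j\sqrt{\omega\,j\,2^{-j}}+1\lesssim\sqrt R.\qquad\square$$

### 4.3 Proof of competitiveness

**Theorem 17.** *Let $u$ be log-concave and $\mathcal F\in\{\mathcal T,\mathcal L,\mathcal U\}$. For every $m_0$ there is a test with $m_0$ samples that distinguishes from $u$ every $f\in\mathcal F$ for which $m_0\ge C\,N^*(f)\,\rho_{\mathcal F}(m_0)$. The constant $C$ depends only on $d$.*

*Proof.* Run $t_{\mathcal F}$ with $m=\lfloor m_0/10\rfloor$. It runs out of samples with probability at most $0.1$. By (2) and Lemma 10, it suffices to show that $t_{\mathcal F}$ errs with probability at most $1/5$ under $u$, and also under $f$ unless $mH^2(f)\lesssim\rho_{\mathcal F}(m)$. Since $H^2\le2$, we may assume that $m$ is large.

For $t_{\mathcal L}$ and $t_{\mathcal U}$, the error under $u$ was bounded in Section 4.1. For the error under $f$ we use

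$$H^2(f)\le\int(1-g)_+^2\,du+\int\min\big((g-1)_+,(g-1)_+^2\big)\,du.\tag{11}$$

**Log-concave case.** Suppose no step catches $f$. By Lemma 15, the second integral in (11) is $\mathcal O(1/m)$. By the same lemma and the Cauchy–Schwarz inequality,

$$m\int_W(g-1)_+du\lesssim\sqrt{m\,u(W)}\lesssim\sqrt R.$$

Lemma 14 then gives $mH^2\lesssim\sqrt R$.

**Unimodal case.** Suppose no step catches $f$. The second integrand in (11) is at most $\zeta^2+g1_{\{g\ge2\}}$, and $(g-1)_+\le\zeta+g1_{\{g\ge2\}}$. Lemmas 14 and 16 give $mH^2\lesssim\sqrt R+\ln m$.

**Truncation case.** Let $f=u|_L$ with $u(L)=1-\varepsilon$, so that $H^2\le2\varepsilon$. The null is the case $\varepsilon=0$.

Adding or removing points inside $\hat K$ does not change its vertices. So, given the vertices, the other samples form a Poisson process of intensity $mf$ on $\hat K$. Thus $Y=\hat F+mf(\hat K)$ is the conditional expectation of the sample size. As in (Baldin and Reiß, 2016), the law of total variance gives

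$$E[Y]=m,\qquad\operatorname{var}[Y]=m\int P(x\notin\hat K)\,f(x)\,dx .$$

We claim that $\operatorname{var}[Y]\lesssim F(m)+m\varepsilon$. This is immediate if $\varepsilon\ge1/2$. Otherwise $f\le2u$. Call a bin *damaged* if at least half of its mass lies outside $L$. Damaged bins have total mass at most $2\varepsilon$. By Lemma 4, the points with a damaged neighbor have mass $\mathcal O(\varepsilon)$. Any other point $x$ is outside $\hat K$ only if one of its neighbors is empty, which has probability $\mathcal O(e^{-cmv(x)})$. The claim follows from Lemma 10.

Since $u(\hat K)=(1-\varepsilon)f(\hat K)$, the test statistic equals

$$\varepsilon(m-\hat F)+(1-\varepsilon)(m-Y).$$

For $\varepsilon=0$ and large $A$, Chebyshev's inequality bounds the error by $1/5$. Now let $\varepsilon>0$. Every vertex is a record and $f$ is log-concave, so Lemma 11 gives $E[\hat F]\lesssim m^{(d-1)/(d+1)}$. This also holds for $d=1$, where $\hat F\le2$. Hence $\hat F\le m/2$ with probability at least $0.9$. By Chebyshev's inequality, the test returns `non` with probability at least $4/5$ unless $m\varepsilon\lesssim\sqrt{F(m)}$. □

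## 5 LOWER BOUND

Fix $m_0\ge1$ and let $m=80m_0$. We build hard families for $\mathcal L$ and $\mathcal T$ together, from sparse random sums of hinges. Let $I_*=I$ for $\mathcal L$, and $I_*=I(1/m)$ for $\mathcal T$. By Lemma 10, $|I_*|\asymp\rho_{\mathcal F}(m)^2$.

Let $G_{ij}=\int h_ih_j\,du\ge0$ and $\phi=\sum_{i\in I_*}h_i$. The function $\phi$ grows at most linearly, so it lies in $L^2(u)$. By Lemma 8 and the Cauchy–Schwarz inequality,

$$\int\phi^2du=\sum_{i\in I_*}\int\phi h_i\,du\lesssim\Big(|I_*|\int\phi^2du\Big)^{1/2}.$$

Hence $\sum_{i,j\in I_*}G_{ij}\lesssim|I_*|$. So at least half of the rows have sum at most a constant $\Gamma\ge1$. Keep only these $k\asymp\rho_{\mathcal F}(m)^2$ indices.

Let $\beta>0$ be a small constant that depends on $\Gamma$. Let $\xi_i$ be independent Bernoulli variables with mean $q=\beta/\sqrt k$, and let $|\xi|=\sum_i\xi_i$. Define

$$h_\xi=\frac1{\sqrt m}\sum_i\xi_ih_i,\qquad g_\xi=\begin{cases}e^{-h_\xi}&\text{for }\mathcal L,\\ 1_{\{h_\xi<1\}}&\text{for }\mathcal T.\end{cases}$$

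In both cases $0\le1-g_\xi\le h_\xi$. Call $\xi$ *good* if

$$\tfrac12qk\le|\xi|\le2qk,\qquad\max_j\,(G\xi)_j\le4\Gamma,\qquad\int h_\xi\,du\le\frac1{\sqrt m}.$$

For good $\xi$ we have $\int g_\xi\,du\ge1-1/\sqrt m\ge1/2$. Since $h_\xi$ is convex, $f_\xi=g_\xi u/\int g_\xi\,du$ belongs to the required class.

**Lemma 18.** *If $k$ exceeds a sufficiently large constant, then $\xi$ is good with probability at least $0.99$, and every good $\xi$ has $N^*(f_\xi)\lesssim m/\sqrt k$.*

*Proof.* The first condition fails with probability $\mathcal O(1/\sqrt k)$ by Chebyshev's inequality.

For the second, let $e^t=\sqrt k$. Since $\sum_iG_{ij}/\Gamma\le1$, convexity gives

$$E\,e^{t(G\xi)_j/\Gamma}\le\exp\Big(q\sum_i\big(e^{tG_{ij}/\Gamma}-1\big)\Big)\le\exp\big(q(e^t-1)\big)\le e .$$

So $(G\xi)_j>4\Gamma$ with probability at most $e/k^2$, and the condition fails with probability at most $e/k$.

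For the third, $\int\sum_ih_i\,du\le\sqrt{\Gamma k}$, so $E\int h_\xi\,du\le\beta\sqrt{\Gamma/m}$. For small $\beta$, the condition fails with probability at most $0.001$.

Now let $\xi$ be good. If $\xi_i=1$, then $h_\xi\ge1/\sqrt{\lambda_i}$ on $B_i$. Recall that $\lambda_i\ge c_0$, and that for $\mathcal T$ also $\lambda_i\le1$. In both cases $(1-\sqrt{g_\xi})^2\gtrsim1/\lambda_i$ on $B_i$. Therefore

$$\int\big(1-\sqrt{g_\xi}\big)^2du\gtrsim\frac{|\xi|}m\gtrsim\frac{\sqrt k}m .$$

Normalizing $g_\xi$ moves its square root by $1-(\int g_\xi\,du)^{1/2}\le1/\sqrt m$ in $L^2(u)$. For large $k$ we still have $H^2(f_\xi)\gtrsim\sqrt k/m$, and (2) completes the proof. □

**Theorem 19.** *Let $u$ be log-concave and $\mathcal F\in\{\mathcal T,\mathcal L,\mathcal U\}$. Every test with $m_0$ samples fails to distinguish from $u$ some $f\in\mathcal F$ with*

$$N^*(f)\le C\,\frac{m_0}{\rho_{\mathcal F}(m_0)},$$

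*where $C$ depends only on $d$.*

*Proof.* First condition $u$ on a halfspace of mass $1-1/(4m_0)$. The result lies in all three classes, and has $N^*(f)\le20m_0$ by (2). With $m_0$ samples its total variation distance from $u$ is at most $1/4$, so no test distinguishes it. This proves the theorem whenever $\rho_{\mathcal F}(m_0)$ is at most a constant. Assume from now on that it is large.

**Classes $\mathcal T$ and $\mathcal L$.** Here $k$ is large and Lemma 18 applies. We have

$$m\int(1-g_\xi)(1-g_{\xi'})\,du\le\sum_j\xi_j'(G\xi)_j .$$

Fix a good $\xi$, and let $\xi'$ have independent Bernoulli$(q)$ coordinates. Then

$$E_{\xi'}\exp\Big(\sum_j\xi_j'(G\xi)_j\Big)\le\exp\Big(q\,e^{4\Gamma}\sum_j(G\xi)_j\Big)\le\exp\big(q\,e^{4\Gamma}\Gamma|\xi|\big)\le\exp\big(2\beta^2\Gamma e^{4\Gamma}\big).$$

Conditioning $\xi'$ on being good increases the bound by a factor of at most $1/0.99$. For small $\beta$ the result is at most $1.04$. By Lemma 3 the test fails on some good $f_\xi$. By Lemmas 18 and 10, $N^*(f_\xi)\lesssim m/\sqrt k\asymp m_0/\rho_{\mathcal F}(m_0)$.

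**Class $\mathcal U$.** Since $\mathcal L\subset\mathcal U$, it remains to treat the case $\ln m_0\ge\sqrt{R(m_0)}$. Cut $\Omega$ into $k=\lceil2m/\ln m\rceil$ parallel slabs of equal mass. Let $g$ equal $2$ on a uniformly random slab and $1$ elsewhere. This function is unimodal, and for large $m$,

$$E\exp\Big(m\int(g-1)(g'-1)\,du\Big)=1+\frac{e^{m/k}-1}k\le1+\frac{\sqrt m}k\le1.04 .$$

By Lemma 3 the test fails on one of the normalized alternatives. Its likelihood ratio is at least $3/2$ on a set of mass $1/k$. Hence $H^2\gtrsim1/k$, and $N^*(f)\lesssim m_0/\ln m_0$. □

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. T. Suresh. Competitive classification and closeness testing. In *COLT*, 2012.

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. A competitive test for uniformity of monotone distributions. In *AISTATS*, 2013.

S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *The Annals of Statistics*, 47(4), 2019.

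N. Baldin and M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126(12), 2016.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35(2), 1988.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5), 2002.

G. Blanc, C. L. Canonne, and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

J. Chhor and A. Carpentier. Goodness-of-fit testing for Hölder-continuous densities: Sharp local minimax rates. arXiv:2109.04346, 2021.

A. De, S. Nadimpalli, and R. A. Servedio. Testing convex truncation. In *SODA*, 2023. Full version arXiv:2305.03146.

I. Diakonikolas, D. M. Kane, and V. Nikishkin. Testing identity of structured distributions. In *SODA*, 2015.

O. Y. Feng, A. Guntuboyina, A. K. H. Kim, and R. J. Samworth. Adaptation in multivariate log-concave density estimation. *The Annals of Statistics*, 49(1), 2021.

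G. Gayraud. Estimation of functionals of density support. *Mathematical Methods of Statistics*, 6(1), 1997.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Section 1.4. Springer, 1983.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44(6), 2016.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56(2), 1952.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I. *Journal of Applied Probability*, 7(1), 1970.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

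G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1), 2017.

Y. Wei, M. J. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *The Annals of Statistics*, 47(2), 2019.
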